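# WHERE THE WORST CASE LEAVES THE CRITICAL SCALE: MINIMAX REGRET ON MANY BERNOULLI ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret $W$ of the $K$-armed Bernoulli bandit at horizon $T\ge K$ has order $\sqrt{KT}$. The standard lower bound uses instances whose gaps have order $\sqrt{K/T}$, and these are commonly regarded as the hardest. We prove that with many arms they are not. (i) For all $0<a\le b$, the minimax regret over instances with one best arm and all other gaps in $[a\sqrt{K/T},\,b\sqrt{K/T}]$ is at most $W-\varepsilon\sqrt{KT}$, with $\varepsilon=\varepsilon(a,b)>0$, once $K$ and $T/K$ are large. However large $b$ is, admitting still larger gaps raises the leading constant. (ii) Every symmetric policy with worst-case regret $O(\sqrt{KT})$ can be improved by a constant multiple of $\sqrt{KT}$, simultaneously on all such instances whose means stay away from $0$ and $1$. (iii) At short horizons the problem has an exact solution. If $3(T+1)\le 2K$, then $W=T-T(T+1)/(2K)$, the deterministic instances are least favourable, and a regularised greedy rule is minimax. The formula fails when $5T\ge 4K+3$ and $T\le K$.

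## 1. Introduction

**The objects.** An instance is a vector $\mu\in[0,1]^K$ of Bernoulli means, with largest entry $\mu^*$. The *gap* of arm $j$ is $\mu^*-\mu_j$. Write $R(\pi,\mu)$ for the expected regret of a policy $\pi$ over $T$ rounds, and $W=\min_\pi\max_\mu R(\pi,\mu)$.

The paper [9] locates the worst instance of particular policies on two arms. It finds a deterministic instance, a *corner*, at the first few horizons, and computes when the worst case moves elsewhere. Here we ask where the worst case of the bandit problem itself lies: which sets of instances already have minimax regret $W$?

Put
$$\tau=T/K,\qquad u=\sqrt{K/T},\qquad\text{so that}\quad u^2\tau=1,\quad uT=\sqrt{KT}.$$
The *window* $\mathcal H(a,b)$ is the set of instances with one best arm and all other gaps in $[au,bu]$. Its minimax regret is $W(a,b)$. A gap much smaller than $u$ costs little, and a gap much larger than $u$ is detected quickly. One therefore expects a fixed wide window to have minimax regret $(1+o(1))W$. Our main theorem says that no fixed window does.

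**What is in print.** The order $\sqrt{KT}$ follows from the lower bound of Auer, Cesa-Bianchi, Freund and Schapire [3] and the upper bound of Audibert and Bubeck [2]; see also [10, Chapters 9 and 15]. The lower bound raises one of $K$ equal arms by a multiple of $u$. Kobzar and Kohn [8] note that this is essentially the only known construction. Rodman [12] proved that the myopic rule is Bayes-optimal for it.

For two arms, the minimax problem was studied by Vogel [14], Fabius and van Zwet [5] and Bather [4]. For one unknown arm, the numerical work of Adusumilli [1] finds a least favourable prior on two points at the critical scale. We know of no earlier result deciding whether the critical scale gives the leading constant for many arms. Nor do we know an exact value of $W$ for a family in which both $K$ and $T$ grow.

**Results.**

(i) *The worst case leaves every window.* For all $0<a\le b$ there are $b'>b$ and $\varepsilon>0$ with
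$$W(a,b)+\varepsilon\sqrt{KT}\le W(a,b')\le W$$
whenever $K$ and $T/K$ are large (Theorem 6.1). Thus no lower-bound construction inside a fixed window gives the sharp constant, however its means are arranged and however precisely it is analysed.

(ii) *Optimality in rate has a cost throughout the window.* A symmetric policy with worst case $O(\sqrt{KT})$ is beaten by $\varepsilon\sqrt{KT}$, by a single other policy, on all instances of the window with $\mu^*\in[\eta,1-\eta]$ (Theorem 6.2).

(iii) *The corners are least favourable for a number of rounds proportional to $K$.* The first horizon at which they fail to be lies between $\lfloor 2K/3\rfloor$ and $\lceil(4K+3)/5\rceil$. Before it, $W$ has a closed form (Theorem 3.1 and Proposition 3.2).

The constants in (i) and (ii) come from a compactness argument and are not explicit. These two results say nothing about a fixed small $K$, and they do not determine the minimax constant. The proofs use no computer calculation and have not been formalised.

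**Method.** Under a prior on a window there is a level above which an arm must be the best one. We show that a nearly Bayes policy has to stop exploring almost immediately when it finds an arm above that level. We also show that a policy with a good worst case has a positive chance of finding such an arm very early. We then plant many arms above the level and one much better arm. With constant probability the policy settles on one of the former and misses the latter.

The difficulty is that the policy might notice several planted arms at once. We exclude this by letting a competing policy make some of its pulls ahead of time. This wastes little, because a likelihood ratio may *reach* a large value $y$ with probability of order $1/y$, but for most scales $y$ it *ends* above $y$ with much smaller probability.

The second-moment bounds for planted arms are standard in detection theory [6]. Instances with many best arms are also used in the non-adaptivity results of [7], which concern rates.

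## 2. Preliminaries

2.1. **Tapes and policies.** Arm $j$ carries an infinite *tape* of independent $\mathrm{Ber}(\mu_j)$ entries, and its $i$-th pull reads the $i$-th entry. Let $N_j(t)$ be its number of pulls in the first $t$ rounds, and $N_j=N_j(T)$. Then
$$R(\pi,\mu)=\sum_j(\mu^*-\mu_j)\,\mathbb E_\mu N_j .$$
For a prior $Q$, write $R(\pi,Q)=\int R(\pi,\mu)\,dQ$. The *run* is the sequence of arms pulled and rewards seen. We write $L_x(i)$ for the likelihood of the first $i$ entries of a tape under $\mathrm{Ber}(x)$.

A policy is *symmetric* if it begins by relabelling the arms with a uniform random permutation. Under such a policy, arms of equal mean are exchangeable. Symmetrising a policy does not increase its worst case over a permutation-invariant set.

Every policy is a mixture of finitely many deterministic ones, and regret is continuous in $\mu$. The minimax theorem therefore applies on every compact set of instances.

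All asymptotic notation refers to sequences with $K\to\infty$ and $\tau\to\infty$.

2.2. **Two bounds.** We need an upper bound that improves with the variance, and a lower bound inside each window. The first uses the regularised greedy score of [15] with no regulariser in the denominator; a bonus of the same form appears in [11]. The second concerns the search problem of [3, 16].

**Lemma 2.1.** *For fixed $0<\eta\le\frac14$, some policy has regret at most $(2\sqrt\eta+o(1))uT$ on all instances with $\mu^*(1-\mu^*)\le\eta$. In particular $W\le(1+o(1))uT$.*

*Proof.* Pull an arm maximising $(S+\alpha)/N$, where $S$ and $N$ count its successes and pulls, and the score is infinite if $N=0$. Let $Z\in[0,1]$ be the supremum of the amounts by which the score of a fixed best arm falls below $\mu^*$ along its tape.

Considering the last pull of another arm $j$ gives $\mu^*N_j-S_j\le\alpha+1+ZN_j$. By Wald's identity the regret is at most $K(\alpha+1)+T\,\mathbb EZ$.

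A reward $X$ of the best arm satisfies $\mathbb Ee^{\theta(\mu^*-X)}\le e^{\theta^2\eta}$ for $0\le\theta\le1$. The maximal inequality with $\theta=\min(1,z/\eta)$ gives $\mathbb P(Z>z)\le e^{-\theta\alpha}$. Hence $\mathbb EZ\le\eta/\alpha+e^{-\alpha}$. Take $\alpha=\sqrt\eta/u$. □

**Lemma 2.2.** *For fixed $x>0$, $W(x,x)\ge(\varphi(x)-o(1))uT$, where $\varphi(x)=(1-e^{-2x^2})/(2x)$.*

*Proof.* Give a uniformly chosen arm the mean $\frac12+xu$ and all others the mean $\frac12$. Let $\mathbb P_0$ be the law with all means $\frac12$. Let $Z_j$ be the likelihood ratio for raising arm $j$, after $t-1$ rounds, and let $j_t$ be the arm pulled in round $t$. We have
$$\mathbb E_0\sum_j\log Z_j=-(2x^2+o(1))u^2(t-1),\qquad \mathbb E_0\log Z_{j_t}\le\log\mathbb E_0\sum_jZ_j=\log K.$$
By Jensen's inequality, the probability of a wrong pull in round $t$ is
$$\frac1K\,\mathbb E_0\sum_{j\ne j_t}Z_j\ \ge\ \frac{K-1}K\exp\Big(\frac1{K-1}\,\mathbb E_0\sum_{j\ne j_t}\log Z_j\Big)\ \ge\ e^{-2x^2t/T}-o(1).$$
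Sum over $t$ and multiply by $xu$. □

## 3. The corners are least favourable at short horizons

The *corners* are the $K$ instances with one mean $1$ and all other means $0$. For $T\le K$ put
$$V=T-\frac{T(T+1)}{2K}.$$
Under the uniform prior on the corners, any policy has found the best arm by round $t$ with probability at most $t/K$. Trying the arms in random order, and staying after a success, attains this bound. So $V$ is the minimax regret over the corners.

**Theorem 3.1.** *If $3(T+1)\le2K$, then $W=V$. The following policy is minimax: take the arms in uniform random order, and stay with the current arm as long as its successes are at least twice its failures.*

This is the rule $\mathrm{RG}(2,3)$ of [15], with score $(S+2)/(N+3)$, without the initial round of forced pulls and with ties favouring the current arm.

*Proof.* Fix a best arm, of mean $p$. If $p\le\frac23$, the regret is at most $2T/3\le V$. Suppose $p>\frac23$.

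By the ballot theorem [13], a walk with independent identically distributed integer steps at most $1$ and positive drift stays strictly positive forever with probability equal to its drift. Apply this to steps $+1$ and $-2$, and remove the first step. The best arm, once reached, is never left with probability $P=(3p-2)/p$.

Run the policy for $T$ rounds on the other $K-1$ arms alone, in the same relative order. Suppose it reaches $m$ arms, and the $r$-th has $n_r$ pulls and $s_r$ successes. The record before its last pull gives $s_r\ge\frac23(n_r-1)$, so
$$pn_r-s_r\le p+(p-\tfrac23)(n_r-1)\qquad(r\le m).$$

In the actual run this arm gets at most $n_r$ pulls. It gets none if the best arm precedes it and is never left. That event has probability $Pr/K$ and is independent of the auxiliary run. By Wald's identity and $\sum_rn_r=T$, the regret is at most
$$\mathbb E\sum_{r\le m}\Big(1-\frac{Pr}K\Big)(pn_r-s_r)\le\mathbb E\Big[\sum_{r\le m}\Big(p-\frac{(3p-2)r}K\Big)+(T-m)\big(p-\tfrac23\big)\Big].$$
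For $r\le T$ we have $(3p-2)r/K\le\frac23$. The bracket is therefore largest at $m=T$, where it equals
$$pT-(3p-2)\frac{T(T+1)}{2K}.$$
This is nondecreasing in $p$ because $3(T+1)\le2K$, and it equals $V$ at $p=1$. □

**Proposition 3.2.** *If $T\le K$ and $5T\ge4K+3$, then $W>V$.*

*Proof.* Give a uniformly chosen arm the mean $1-\epsilon$ and all others the mean $\epsilon$. Rodman's theorem [12] states that when one arm has a known better law and all others a common known law, it is optimal always to pull an arm most likely to be the better one. Here that is an arm maximising successes minus failures. Break ties in favour of the first unpulled arm.

Regard each reward as a corner reward flipped with probability $\epsilon$, and let the best arm have position $j\le T$. A single flip reduces its number of pulls in exactly three cases:

- by $1$, if it affects the first pull of an earlier arm;
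- by $T-j$, if it affects the first pull of the best arm;
- by $(T-j-1)^+$, if it affects the second pull of the best arm.

The Bayes regret is therefore
$$(1-2\epsilon)\Big(V+\frac\epsilon K\Big[2\binom T2+\binom{T-1}2\Big]+O(\epsilon^2)\Big).$$
Its derivative at $\epsilon=0$ is $(5T^2-3T+2-4KT)/(2K)$, which is positive. □

For $K\ge3$, these two statements give result (iii).

## 4. Planted arms are invisible until they are pulled often

Fix $B$ and $\eta>0$. In the statements of this section, all means, including replacement means, lie within $Bu$ of a point $x_0\in[\eta/2,1-\eta/2]$. Constants $C$ depend only on $B$ and $\eta$. Put $d=\log\log K$. An arm is *shallow* at a given time if it has had at most $d\tau$ pulls, and *deep* otherwise.

**Lemma 4.1.** *Let $G$ be a set of at least $K/2$ arms. Obtain $\mathbb P'$ from $\mathbb P_\mu$ by giving prescribed means to a bounded number of distinct, uniformly chosen arms of $G$. Let $\theta\le T$ be a stopping time. Let $E$ be determined by the run up to $\theta$ and the tapes of the arms outside $G$. Then*
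$$\mathbb P'(E,\ \text{all changed arms are shallow at }\theta)\le\mathbb P_\mu(E)+o(1),$$
*uniformly in the policy, the instance, $\theta$ and $E$.*

*Proof.* First let one arm be changed. For $j\in G$, let $Z_j(t)$ be the likelihood ratio for changing arm $j$, frozen after $\lfloor d\tau\rfloor$ pulls of that arm. Under $\mathbb P_\mu$ these are martingales of mean $1$, and
$$\mathbb E_\mu Z_j(\theta)^2\le(1+Cu^2)^{d\tau}\le e^{Cd}.$$
They are orthogonal, since at most one moves in each round. The probability in question is thus at most
$$\mathbb E_\mu\Big[\mathbf 1_E\,\frac1{|G|}\sum_{j\in G}Z_j(\theta)\Big]\le\mathbb P_\mu(E)+\sqrt{e^{Cd}/|G|}.$$
For several arms, undo the changes one at a time. At each step condition on which other arms are changed, and include their shallowness in $E$. □

For an instance with a unique best arm, denote that arm by $*$. Let $\Phi_\mu$ be the empirical distribution of the other $K-1$ means. Let $I$ be a uniformly chosen arm other than $*$, called the *marked arm*; the policy is not told $I$. Write $\mathcal W_1$ for the Wasserstein distance.

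**Lemma 4.2.** *Let the policy be symmetric, and let $\mathcal W_1(\Phi,\Phi_\mu)=o(u)$. Obtain $\widetilde{\mathbb P}_\mu$ by replacing the mean of arm $I$ with an independent draw from $\Phi$. Let $E$ depend on the run, the mark and the tape of $*$, and be invariant under relabelling the arms other than $*$. Then $\widetilde{\mathbb P}_\mu(E)=\mathbb P_\mu(E)+o(1)$, uniformly.*

*Proof.* First take $\Phi=\Phi_\mu$. Then $I$ receives the mean of an independent uniform arm $I'\ne*$, and $I'\ne I$ with probability $1-o(1)$. The two arms now have equal means, so we may move the mark to $I'$. The marked arm then has its original mean, and $I$ is a uniformly chosen changed arm.

By exchangeability, the probability that either arm becomes deep is twice the probability that $I'$ does so first. By Lemma 4.1 this is at most
$$2\,\mathbb P_\mu(N_{I'}>d\tau)+o(1)\le4/d+o(1)=o(1).$$
A second use of Lemma 4.1 gives $\widetilde{\mathbb P}_\mu(E)\le\mathbb P_\mu(E)+o(1)$. Applying this to the complement gives equality.

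For general $\Phi$, couple draws $x\sim\Phi$ and $x'\sim\Phi_\mu$ with $\mathbb E|x-x'|=o(u)$. For fixed $y$, Pinsker's inequality lets us couple the first $\lfloor y\tau\rfloor$ entries of the two marked tapes to agree with probability $1-o(1)$. By the case just proved, more entries are read with probability at most $2/y+o(1)$. Let $y\to\infty$. □

Fix $b$ and $C_0$. Call a sequence of policies *safe* if
$$R(\pi,\mu)\le C_0uT\quad\text{on }\mathcal H(b,b'),\quad\text{for some sequence }b'\to\infty .$$

**Lemma 4.3.** *There is $s\in(0,\frac14)$, depending only on $B,\eta,b,C_0$, with the following property. For a safe sequence, eventually every instance $\mu$ and every set $G$ of at least $K/2$ arms satisfy*
$$\mathbb P_\mu\Big(\sum_{j\in G}N_j\le4sT\Big)<\frac1{10}.$$

*Proof.* Suppose the probability is at least $\frac1{10}$. Conditionally on this event, some $j\in G$ has at most $8s\tau$ expected pulls. Hence $\mathbb P_\mu(N_j\le16s\tau)\ge\frac1{20}$.

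Raise the mean of $j$ to $x_0+u/\sqrt s$. For small fixed $s$, the new instance eventually lies in $\mathcal H(b,b')$, and its nonzero gaps are at least $u/(2\sqrt s)$.

The event $\{N_j\le16s\tau\}$ involves at most $16s\tau$ entries of tape $j$. On these entries, the density of the old law with respect to the new has second moment at most $(1+Cu^2/s)^{16s\tau}\le e^{16C}$. By Cauchy–Schwarz, the event has new probability at least $e^{-16C}/400$. On it the other arms receive at least $T/2$ pulls. The new regret is thus at least $e^{-16C}uT/(1600\sqrt s)$, which contradicts safety when $s$ is small. □

## 5. The mechanism: a nearly Bayes policy can be trapped

Call $\pi$ *nearly Bayes* for $Q$ if $R(\pi,Q)\le\min_{\pi'}R(\pi',Q)+o(uT)$.

**Theorem 5.1.** *Fix $0<a\le b$. Suppose a safe sequence of symmetric policies is nearly Bayes for a sequence of priors $Q$ on $\mathcal H(a,b)$. Then $Q(\eta\le\mu^*\le1-\eta)\to0$ for every $\eta>0$.*

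The proof occupies this section. Suppose the conclusion fails for some $\eta$, and pass to a subsequence on which the probability is bounded below. We shall contradict Lemma 4.3.

### 5.1. A level that only a best arm can exceed

Put $\gamma=\min(a,1)/4$.

**Lemma 5.2.** *After passing to a subsequence and changing the priors, we may assume that $\pi$ is still nearly Bayes and that there are $x_0\in[\eta/2,1-\eta/2]$, a distribution $\Phi$, a level $\lambda$ and a constant $w>0$ such that:*

(a) *all means of instances in the support of $Q$, and the support of $\Phi$, lie within $(b+1)u$ of $x_0$;*

(b) *$\mathcal W_1(\Phi_\mu,\Phi)=o(u)$ uniformly on the support of $Q$;*

(c) *all suboptimal means, and the support of $\Phi$, are at most $\lambda-\gamma u$, and all best means are at most $\lambda+3\gamma u$;*

(d) *$Q(\mu^*\ge\lambda+\gamma u)\ge w$.*

*Proof.* Consider a pilot experiment. It chooses $\lceil K^{1/2}\rceil$ arms independently and uniformly, pulls each $\lceil K^{1/4}\tau\rceil$ times, and reports the empirical distribution $\widehat\Phi$ of the sample means. On $\mathcal H(a,b)$ its regret is $o(uT)$, and $\mathbb E\,\mathcal W_1(\widehat\Phi,\Phi_\mu)=O(uK^{-1/8})$.

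Let $Q_{\widehat\Phi}$ be the law of $\mu$ given the report. One may run the pilot and then a Bayes policy for $Q_{\widehat\Phi}$, cut off at the horizon. Since $\pi$ is nearly Bayes,
$$\mathbb E\Big[R(\pi,Q_{\widehat\Phi})-\min_{\pi'}R(\pi',Q_{\widehat\Phi})\Big]=o(uT).$$
The bracket is nonnegative. So for some $\delta\to0$, with probability $1-o(1)$ the report satisfies two conditions: the bracket is at most $\delta uT$, and $Q_{\widehat\Phi}(\mathcal W_1(\widehat\Phi,\Phi_\mu)>\delta u)\le\delta$.

By our supposition, one such report has its mean $x_0$ in $[\eta/2,1-\eta/2]$. Fix it, and replace $Q$ by $Q_{\widehat\Phi}$ conditioned on $\mathcal W_1(\widehat\Phi,\Phi_\mu)\le\delta u$. Every regret on the window is at most $buT$, so conditioning on an event of probability $1-o(1)$ keeps $\pi$ nearly Bayes.

The variable $(\mu^*-x_0)/u$ is bounded. Along a subsequence its law converges; let $h$ be the largest point in the support of the limit. Discard the instances where it exceeds $h+\gamma$, which have probability $o(1)$. Put $\lambda=x_0+(h-2\gamma)u$, and let $\Phi=\Phi_\mu$ for any remaining instance.

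Now (a) and (b) are immediate. Part (c) holds because nonzero gaps are at least $4\gamma u$. Part (d) holds because $h$ is in the support of the limit. □

Call an instance in the support *tall* if $\mu^*\ge\lambda+\gamma u$. Fix $s$ from Lemma 4.3 with $B=b+1$. We shall next choose constants $D$ and $n$, in that order, before taking the limit. From now on $C$ may depend on $a,b,\eta,C_0,w$, and hence on $s$, but never on $D$ or $n$. Inequalities are asserted for all sufficiently late terms of the sequence.

### 5.2. Reading ahead

A *probe rule* assigns to a tape two stopping indices: a *trigger* $\rho$ and an end $\rho+\ell$. Either may be infinite. All our probes end, at the latest, when the sum of $X-\lambda$ over the entries $X$ after $\rho$ falls to $-1/(\gamma u)$ or below. Call this the *safeguard*. Given the entries up to the trigger, Hoeffding's bounds yield
$$\begin{aligned}\mathbb P(\text{the safeguard ever acts})&\le e^{-8}&&\text{if the mean is at least }\lambda+\gamma u,\\ \mathbb P(\ell>y\tau)&\le Ce^{-\gamma^2y/2}&&\text{if the mean is at most }\lambda-\gamma u.\end{aligned}\tag{1}$$

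The following quantities refer to the run of $\pi$ itself.

- $\sigma$ is the round in which $\pi$ reads entry $\rho_*$ of arm $*$.
- $\Omega$ is the event that $\sigma\le T$ and $\ell_*=\infty$.
- $U$ is the number of pulls of arms other than $*$ after round $\sigma$.
- $\bar N_j(t)$ equals $\rho_j+\ell_j$ if $\rho_j\le N_j(t)<\rho_j+\ell_j$, and $N_j(t)$ otherwise.
- $Y=\mathbf 1_\Omega\,(\bar N_I(T)-\bar N_I(\sigma))\ge0$, where $I$ is the marked arm.

**Lemma 5.3.** *For each probe rule,*
$$\mathbb E_QY\le\frac ba\,\mathbb E_Q\big[\ell_I;\ \rho_I\le N_I<\rho_I+\ell_I\big]+o(\tau).\tag{2}$$
*For each $\mu$ in the support of $Q$,*
$$\mathbb E_\mu[U;\Omega]\le K\,\mathbb E_\mu Y+CT\,\mathbb P_\mu(\rho_I\le N_I).\tag{3}$$

*Proof.* Let $\pi'$ simulate $\pi$, with one change. When the simulation reads the trigger entry of an arm, $\pi'$ keeps pulling that arm until its probe ends. It stores these entries and supplies them, without new pulls, when the simulation asks for them. It stops after $T$ real pulls.

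The policy $\pi'$ pulls a suboptimal arm $j$ at most $\bar N_j(T)$ times. On $\Omega$ the simulation never proceeds beyond round $\sigma$, so the bound improves to $\bar N_j(\sigma)$. Since nonzero gaps lie in $[au,bu]$,
$$R(\pi',Q)\le R(\pi,Q)+(K-1)u\Big(b\,\mathbb E_Q[\bar N_I(T)-N_I]-a\,\mathbb E_QY\Big).$$
As $\pi$ is nearly Bayes, this gives (2).

On $\Omega$ we have
$$N_j-N_j(\sigma)\le\bar N_j(T)-\bar N_j(\sigma)+\ell_j\mathbf 1\{\rho_j\le N_j\}.$$
Whether $\pi$ reads the trigger entry does not depend on later entries of that tape. Summing over $j\ne*$ and using (1) gives (3). □

### 5.3. Some planted arm is pulled often at an early stage

For a tall instance $\mu$, let $\mathbb P^J_\mu$ be the law obtained by raising $J-1$ distinct, uniformly chosen suboptimal arms to the mean $\mu^*$. These arms and the original arm $*$ are the $J$ *copies*. Given the planted set, the copies are exchangeable.

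**Lemma 5.4.** *There are a bounded integer $J$ and a set $\mathcal G$ of tall instances with $Q(\mathcal G)\ge w/2$ such that, for $\mu\in\mathcal G$,*
$$\mathbb P^J_\mu(\text{some copy is deep by round }3sT)\ge\tfrac23 .$$

*Proof.* We use a rare opening that makes an arm look much better than it is. Let $\kappa\ge1$ and $D\ge6$ be constants, and put $m=\lceil\kappa\tau\rceil$ and $z=\lambda+Du$. Let $\mathcal A$ be the set of binary words of length $m$ whose number of ones is within $2\sqrt m$ of $mz$. Write $\mathrm P_x$ for the law of a tape of mean $x$. By Chebyshev's inequality, $\mathrm P_z(\mathcal A)\ge\frac{15}{16}$.

Let $r$ be the maximum of $L_z/L_q$ over words in $\mathcal A$ and $q\in[\lambda+\gamma u,\lambda+3\gamma u]$. Put $J=\lceil100r\rceil$. For a word with $S$ ones,
$$\log(L_y/L_x)=(\operatorname{logit}y-\operatorname{logit}x)(S-my)+m\,\mathrm{KL}(y,x).\tag{4}$$
Thus $\frac{15}{16}\le r\le e^{C\kappa D^2}$, and $J$ is bounded.

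*The opening is much rarer on suboptimal arms.* Take $q$ attaining $r$. By (4), $\log(L_z/L_q)$ varies over $\mathcal A$ by at most $CD\sqrt\kappa$. For $x\le\lambda-\gamma u$, (4) also gives, on $\mathcal A$,
$$\log(L_q/L_x)\ge8\gamma u\big((D-1)um-2\sqrt m\big)\ge4\gamma\kappa D.$$
Choose $\kappa$, independently of $D$, with $4\gamma\kappa-C\sqrt\kappa\ge1$. Then $L_x/L_z\le e^{-D}/r$ on $\mathcal A$. Hence
$$J\,\mathrm P_x(\mathcal A)\le102e^{-D}\qquad(x\le\lambda-\gamma u).$$

Use the probe rule with $\rho=m$ if the tape begins with a word of $\mathcal A$, and $\rho=\infty$ otherwise. End the probe only by the safeguard. Put $f(\mu)=\mathbb P_\mu(\Omega,\ U\ge sT)$. By (1), (2) and (3),
$$\mathbb E_Q[Jf]\le Ce^{-D}+o(1).$$
For large $D$, Markov's inequality shows that the set $\mathcal G$ of tall instances with $Jf\le\frac1{16}$ has probability at least $w/2$.

*Safety forces the opening to be read.* In a planted instance, change one copy to the mean $z$. For large $D$ the result lies in $\mathcal H(b,b')$ and has nonzero gaps at least $(D-1)u$. Since $m=o(T)$, safety implies that this arm has fewer than $m$ pulls by round $sT$ with probability at most $C/D$. Fix $D$ so large that this is also at most $\frac1{16}$.

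With probability at least $\frac78$, therefore, the arm's first $m$ entries form a word of $\mathcal A$ and are read by round $sT$. This event does not involve later entries of its tape. The bound remains valid if its first $m$ entries are drawn from $\mathrm P_z(\cdot\mid\mathcal A)$ and the later ones have mean $\mu^*$.

Make this last alteration on a uniformly chosen copy. The density of the resulting law of the tapes, relative to the planted instance, is an average of $J$ independent variables of mean $1$, each at most $16r/15$. The total variation distance is therefore at most $\frac12\sqrt{16r/(15J)}<0.06$.

Under $\mathbb P_\mu^J$, some copy is thus triggered by round $sT$ with probability at least $\frac45$. By (1), with probability at least $\frac34$ this happens and the first triggered copy has an endless probe.

*The opening is followed up.* Suppose this happens but all copies are shallow at round $\lfloor3sT\rfloor$. Since $d\tau=o(T)$, the arms other than the triggered copy receive at least $sT$ pulls between its trigger and that round. By exchangeability and Lemma 4.1, this has probability at most $Jf(\mu)+o(1)$. Finally, $\frac34-\frac1{16}>\frac23$. □

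### 5.4. Exploration stops at the first strong evidence

Let $n$ be a large integer. Divide $[\lambda+\gamma u,\lambda+3\gamma u]$ into $\lceil\sqrt n\rceil$ equal intervals. One of them contains $\mu^*$ for all $\mu$ in a set $\mathcal G'\subseteq\mathcal G$ with $Q(\mathcal G')\ge w/(4\sqrt n)$. Let $p$ be its left endpoint, so that $0\le\mu^*-p\le u/\sqrt n$ on $\mathcal G'$.

On any tape define
$$\Lambda(i)=\frac{L_p(i)}{\int L_x(i)\,d\Phi(x)}.$$
The *probe rule of level $k$* is triggered at the first index with $\Lambda\ge2^k$. It ends when $\Lambda<2^{k-1}$ or the safeguard acts. From here on, $\rho,\ell,\sigma,\Omega,U,Y$ refer to this rule. Let
$$E=\Omega\cap\{N_I(\sigma)<\rho_I,\ \ N_I-N_I(\sigma)\ge\tau\}.$$
On $E$, the marked arm is untriggered when $*$ is triggered, and still receives $\tau$ further pulls.

**Lemma 5.5.** *There are $k\in\{n+1,\dots,2n\}$ and $\mu\in\mathcal G'$ such that*
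$$\widetilde{\mathbb P}_\mu(E)\le Cn^{-1/4}2^{-k},\qquad\mathbb P_\mu(\Omega,\ U\ge sT)\le C2^{-k}.\tag{5}$$

*Proof.* For every $\mu$ in the support of $Q$, the process $\Lambda_I(N_I(t))$ is a nonnegative martingale of mean $1$ under $\widetilde{\mathbb P}_\mu$. Therefore
$$\widetilde{\mathbb P}_\mu(\rho_I\le N_I)\le2^{-k},\qquad\sum_{k\ge1}2^k\,\widetilde{\mathbb P}_\mu\big(\Lambda_I(N_I)\ge2^{k-1}\big)\le4\,\widetilde{\mathbb E}_\mu\Lambda_I(N_I)=4 .$$
Average the second inequality over $Q$ and apply Lemma 4.2. For some $k\in\{n+1,\dots,2n\}$, we obtain
$$\mathbb P_Q\big(\Lambda_I(N_I)\ge2^{k-1}\big)\le\frac4n\,2^{-k}+o(1),\qquad\sup_\mu\mathbb P_\mu(\rho_I\le N_I)\le2^{-k}+o(1).\tag{6}$$

If $\rho_I\le N_I<\rho_I+\ell_I$, then $\Lambda_I(N_I)\ge2^{k-1}$. Split the right side of (2) according to whether $\ell_I\le n^{1/4}\tau$. By (1) and (6),
$$\mathbb E_QY\le C\tau2^{-k}\big(n^{-3/4}+e^{-\gamma^2n^{1/4}/4}\big)+o(\tau)\le Cn^{-3/4}2^{-k}\tau .$$
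Since $Q(\mathcal G')\ge w/(4\sqrt n)$, some $\mu\in\mathcal G'$ has $\mathbb E_\mu Y\le Cn^{-1/4}2^{-k}\tau$.

On $E$ we have $Y\ge\tau$, so Markov's inequality and Lemma 4.2 give the first bound in (5). The second follows from (3) and (6). □

Fix these $k$ and $\mu$. Let $\Lambda'=\Lambda\,L_{\mu^*}/L_p$. This is the likelihood ratio of a copy against an arm whose mean is drawn from $\Phi$.

**Lemma 5.6.** *On a tape of mean $\mu^*$:*

(a) *$\mathbb E\rho\le Cn\tau$;*

(b) *given the entries up to $\rho$, the probe is endless with probability at least $\frac12-e^{-8}$;*

(c) *$\mathbb P\big(\max_{i\le\rho+\lceil\tau\rceil}\Lambda'(i)>n^{1/8}2^k\big)\le C/\log n$.*

*Proof.* Each increment of $\log\Lambda$ is a log-likelihood ratio of $\mathrm{Ber}(p)$ against $\mathrm{Ber}(\bar x)$, where $\bar x\le p-2\gamma u$ is the current posterior mean under $\Phi$. It has absolute value at most $Cu$. Since $\mu^*\ge p$, its conditional mean lies between $8\gamma^2u^2$ and $Cu^2$. Optional stopping gives $8\gamma^2u^2\,\mathbb E\rho\le k\log2+Cu$, which is (a).

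For $x<p\le\mu^*$, the ratio $L_x/L_p$ is a supermartingale, and hence so is $1/\Lambda$. It doubles after the trigger with probability at most $\frac12$. Together with (1), this gives (b).

Up to $\rho$, we have $\log\Lambda\le k\log2+Cu$. By Doob's inequality, its largest further rise in $\lceil\tau\rceil$ steps has expectation at most $C$. The increments of $\log(L_{\mu^*}/L_p)$ have mean and variance at most $Cu^2/n$. By (a) and Doob's inequality, its maximum up to $\rho+\lceil\tau\rceil$ also has expectation at most $C$. Markov's inequality gives (c). □

### 5.5. The trap

*Proof of Theorem 5.1.* Work under $\mathbb P^J_\mu$. By Lemma 5.6(a), with probability $1-o(1)$,
$$\rho_j+\lceil\tau\rceil\le d\tau\quad\text{for every copy }j.\tag{7}$$
In that case a deep copy has already been triggered. By Lemmas 5.4 and 5.6(b), with probability at least $0.3$ some copy is triggered by round $3sT$ and the first triggered copy has an endless probe.

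We show that the other arms then rarely receive $sT$ further pulls. By exchangeability, it suffices to treat the case where the first triggered copy is $*$, and to multiply the resulting bound by $J$. There are two cases.

*Another copy receives at least $\tau$ pulls after $\sigma$.* Number the $J-1$ planted arms in the order of their random selection. Take a union bound over which of them does so first, and regard that one as the marked arm $I$. Let $\theta$ be the round of its $\lceil\tau\rceil$-th pull after $\sigma$, or $T$ if there is none.

Then $E$ holds, and by (7) the other $J-2$ planted arms are shallow at $\theta$. Lemma 4.1 bounds the probability by $\mathbb P^2_\mu(E)+o(1)$, where $I$ is now the only planted arm.

On the information consisting of the mark, the tape of $*$ and the run up to $\theta$, the density of $\mathbb P^2_\mu$ with respect to $\widetilde{\mathbb P}_\mu$ is $\Lambda'_I(N_I(\theta))$. On $E$ we have $N_I(\theta)\le\rho_I+\lceil\tau\rceil$. By Lemma 5.6(c) and (5),
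$$\mathbb P^2_\mu(E)\le n^{1/8}2^k\,\widetilde{\mathbb P}_\mu(E)+\frac C{\log n}\le Cn^{-1/8}+\frac C{\log n}.$$

*No other copy does so, but $U\ge sT$.* By (7), all planted arms are shallow at round $T$. Lemma 4.1 and (5) bound the probability by $C2^{-k}+o(1)$.

The total probability of failure is at most $CJ^2/\log n+o(1)$. The bound on $J$ does not depend on $n$, so this is less than $0.1$ for large $n$.

With probability at least $0.2$, therefore, the $K-J$ arms that are not copies receive at most $4sT$ pulls in all. The same holds for at least one fixed choice of the planted set. This contradicts Lemma 4.3. □

## 6. The worst case leaves every window

**Theorem 6.1.** *For all $0<a\le b$ there are $b'>b$, $\varepsilon>0$ and $N$ such that, whenever $K\ge N$ and $T\ge NK$,*
$$W(a,b)+\varepsilon\sqrt{KT}\le W(a,b')\le W.$$

*Proof.* Otherwise there is a sequence with $K,\tau,b'\to\infty$ and $W(a,b')\le W(a,b)+o(uT)$. Let $\pi$ be a symmetric minimax policy for $\mathcal H(a,b')$, and let $Q$ be a least favourable prior for $\mathcal H(a,b)$.

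By Lemma 2.1, $\pi$ is safe with $C_0=2$. It is nearly Bayes for $Q$, because
$$R(\pi,Q)\le W(a,b')\le\min_{\pi'}R(\pi',Q)+o(uT).$$
By Theorem 5.1, for each $\eta\in(0,\frac14]$ we have $\mu^*(1-\mu^*)\le\eta$ with $Q$-probability $1-o(1)$. Every regret on the window is at most $buT$, so Lemma 2.1 gives $W(a,b)\le(2\sqrt\eta+o(1))uT$. For small $\eta$ this contradicts the bound $W(a,b)\ge(\varphi(a)-o(1))uT$ of Lemma 2.2. □

**Theorem 6.2.** *For all $0<a\le b$, $C_0$ and $\eta\in(0,\frac12)$ there are $\varepsilon>0$ and $N$ with the following property. Let $K\ge N$ and $T\ge NK$, and let $\pi$ be a symmetric policy with $\max_\mu R(\pi,\mu)\le C_0\sqrt{KT}$. Then there is a policy $\pi'$ such that*
$$R(\pi',\mu)\le R(\pi,\mu)-\varepsilon\sqrt{KT}$$
*for every $\mu\in\mathcal H(a,b)$ with $\eta\le\mu^*\le1-\eta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $K,\tau\to\infty$ and $\varepsilon\to0$. Apply the minimax theorem to the payoff $R(\pi',\mu)-R(\pi,\mu)$ on the stated compact set of instances. It gives priors on that set for which $\pi$ is nearly Bayes. The policies are safe, so this contradicts Theorem 5.1. □

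**Corollary 6.3.** *As $K\to\infty$ and $T/K\to\infty$,*
$$\liminf\frac W{\sqrt{KT}}>\max_{x>0}\frac{1-e^{-2x^2}}{2x}=0.4512\ldots$$

*Proof.* Apply Lemma 2.2 and Theorem 6.1 with $a=b$ equal to the maximising $x$. □

## 7. Questions

(1) *The constant.* Does $W/\sqrt{KT}$ converge as $K$ and $T/K$ grow? How does the deficit $\varepsilon$ in Theorem 6.1 depend on $b$?

(2) *Windows with no lower edge.* The condition $a>0$ provides the separating level of Lemma 5.2. Does Theorem 6.1 hold for the set of all instances whose gaps are at most $bu$?

(3) *The departure from the corner.* Does $W=V$ hold whenever $5T\le4K+2$? Proposition 3.2 shows that this range could not be enlarged.

(4) *A bound for all $K$ and $T$.* Near $T=2K/3$, Theorem 3.1 gives $W\sim\sqrt{8KT/27}$. Is $W\le\sqrt{8KT/27}$ always?
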